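\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{One Steady State, One Equilibrium:\\ Uniqueness in an Overlapping-Generations Game with Stigma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the overlapping-generations stigma game of Li and Lukyanov, the stationary symmetric equilibrium is known to be unique when losses are uniform on $[0,1]$ and the temptation payoff $b$ is at most the golden ratio. We remove uniformity, stationarity, and symmetry, and give an exact condition. For every atomless loss distribution and given initial records, the game has a unique equilibrium if and only if it has a unique symmetric steady state. Uniqueness then holds under every structure of public or private signals independent of agents' types, although the game need not be dominance solvable. Otherwise there is a continuum of deterministic equilibria. Each loss distribution has a sharp temptation threshold for uniqueness at all honest shares, which we compute whenever there is a density. For a nonincreasing density $f$, the exact condition is $f(0+)\,b(b-1)\leq1$. When two stable steady states are separated by a tipping point and there are no others, all but two deterministic equilibria converge to the tipping point, where a larger honest share lowers cooperation.
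\end{abstract}

\section{Introduction}\label{sec:intro}

A newcomer to a trade who considers cheating an established partner has to look in two directions. She looks back, because the conduct of the previous cohort determines what her partner's clean record is worth as evidence. She looks ahead, because the conduct of the next cohort determines what her own record will be worth. Her neighbors in time face the same problem, and any of them may respond to the date, to a public mood, or to a rumor that only some have heard. When do payoffs and initial records alone determine how much such a society cooperates?

\citet{LL} provide a simple setting for this question. Agents play one Prisoner's Dilemma when young and another when old, and exploiting a cooperator leaves a stigma that the next partner sees. A share $\pi$ of agents are honest. The others earn $b>1$ from exploiting a partner and have a private loss from being exploited. For losses uniform on $[0,1]$, Li and Lukyanov characterize the stationary symmetric equilibria. There is exactly one if $b$ is at most the golden ratio, and there are three if $b>2$ and $1/2<\pi<1-1/b$. That result does not address other distributions, or equilibria in which behavior varies across dates, populations, or signals.

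Our main result covers all of these. Fix any atomless loss distribution, any $b$ and $\pi$, and the initial records. If the scalar equation for a stationary cutoff has one solution, the whole game has one equilibrium. This remains true when agents observe arbitrarily correlated public or private signals, provided the signals are independent of types. If the equation has several solutions, the game has a continuum of deterministic equilibria.

The usual route to such a conclusion is closed. Future cooperation encourages current cooperation, but past cooperation discourages it, since it lets more strategic agents reach old age with a clear record. Iterated dominance can therefore leave an interval of strategies at every date, even for uniform losses and $b$ below the golden ratio. Our proof instead follows the covariance between consecutive cohorts. A departure from the deterministic path creates a positive covariance that can decay only at a certain geometric rate. In the central case, a Lyapunov function shows that every equilibrium must settle down faster than that.

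We then locate the boundary of uniqueness. Every loss distribution has a threshold temptation below which equilibrium is unique at all honest shares and above which it is not. We give a formula for the threshold whenever losses have a density. For a nonincreasing density it depends only on the density at zero, and it equals the golden ratio exactly when that value is one.

Finally, dropping stationarity changes the role of the middle steady state in the three-equilibrium region. Iterated best responses move away from it, as Li and Lukyanov show. Yet every deterministic equilibrium except the least and the greatest converges to it. The adverse effect of honesty on cooperation at that steady state is thus a long-run property of all but two deterministic equilibria.

Section~\ref{sec:literature} discusses earlier work, and Section~\ref{sec:model} sets out the game. Section~\ref{sec:equilibrium} states the uniqueness results. Section~\ref{sec:comparative} treats long-run cooperation, Section~\ref{sec:clearing} adds record clearing and discounting, and Section~\ref{sec:conclusion} concludes. Proofs are in the appendix.

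\section{Related literature}\label{sec:literature}

The closest work is \citet{LL}. The game, the inference from a clear record, and the stationary analysis with uniform losses are theirs. Theorems~\ref{thm:main} and~\ref{thm:threshold} strengthen their Propositions 4.2 and 4.3. Their model belongs to the literature on community enforcement through labels \citep{Kandori}. Other games played along a chain of generations include those of \citet{AW} and \citet{AJ}.

Allowing arbitrary type-independent signals amounts to studying correlated equilibrium \citep{Aumann}. In supermodular games, a unique Nash equilibrium is the unique correlated equilibrium, by iterated dominance \citep{MR}. Uniqueness also follows from a smooth strictly concave potential \citep{Neyman}, or from the diagonal strict concavity of \citet{Rosen}, as shown by \citet{Ui}. We borrow from the latter approach the step of multiplying a difference of optimality conditions by a difference of strategies. Diagonal strict concavity, however, restricts every pair of strategy profiles. Our hypothesis only counts the zeros of one scalar function.

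Public signals generate sunspot equilibria in the sense of \citet{CS}. \citet{Davila} studies them in models with a predetermined variable, and \citet{Gauthier} relates saddle-point determinacy to learning. Our result is global, needs no differentiability, and does not assume that later cohorts know what earlier ones observed. The possibility that learning and perfect foresight assign opposite stability to a steady state is familiar from monetary models \citep{Grandmont}.

Two mathematical tools are also borrowed. The comparison of deterministic paths, and the eventual monotonicity of their even and odd terms, are standard for monotone difference equations \citep{CL,BK}. The function $u-1-\log u$ in our Lyapunov argument is Volterra's, widely used in population dynamics \citep{Goh}.

\section{Model and terminology}\label{sec:model}

\subsection{Matching, records, and payoffs}

In \citet{LL}, the young of each of two populations are matched with the old of the other. Following successive partners produces a chain that alternates between the populations. Chains that begin in different populations never meet, so an equilibrium of the two-population game is a pair of equilibria, one for each kind of chain. We study one chain and do not require the two to behave alike.

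Agents are indexed by $t=-1,0,1,\ldots$. At date $t\geq0$, young agent $t$ observes the record of old agent $t-1$, and they simultaneously choose $C$ or $D$. Entrants are clear. A young agent who plays $D$ against $C$ is stigmatized in her next match.

Types are independent across agents. With probability $\pi\in(0,1)$ an agent is honest, and plays $C$ exactly when her opponent is clear. Otherwise she is strategic and maximizes the sum of her two stage payoffs,
\[
\begin{array}{c|cc}
 & \text{opponent }D & \text{opponent }C\\
\hline
D & 0 & b\\
C & -\ell & 1
\end{array}
\qquad b>1.
\]
Her private loss $\ell$ is part of her type. It has a continuous distribution function $F$, with $F(c)=0$ for $c\leq0$. The support may be unbounded or have gaps, and there need not be a density.

Agent $-1$ is clear if honest. If strategic, she is clear with a known probability $a_{-1}\in[1-\pi,1]$, called the \emph{initial condition}. This range includes an all-clear start and every stationary record distribution.

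\subsection{Information and equilibrium}

Before acting, agent $t\geq0$ observes a signal $\omega_t$ in an arbitrary measurable space. An \emph{information structure} is a commonly known joint law for $(\omega_t)_{t\geq0}$, with the sequence independent of all types and of the initial record. Signals may be absent, public, or private, with any correlation across dates. We write $\E_t$ for expectation conditional on $\omega_t$.

A strategy may depend on the date, the signal, the agent's loss, and the opponent's record, and it may be mixed. \emph{Equilibrium} means Perfect Bayesian equilibrium in which a stigmatized opponent is believed to be strategic. As in \citet{LL}, this belief is correct on the equilibrium path and is maintained off it. We identify equilibria that agree almost surely. Table~\ref{tab:terms} collects the terms used below.

\begin{table}[t]
\centering
\caption{Terminology}\label{tab:terms}
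\begin{tabular}{p{0.27\textwidth}p{0.65\textwidth}}
\toprule
Term & Meaning\\
\midrule
Cutoff $c_t$ & Strategic agent $t$ cooperates with a clear opponent when $\ell\leq c_t$. The cutoff may lie outside the support of $F$.\\
Clear probability $a_t$ & The probability, given the signals, that strategic agent $t$ is clear when old.\\
Deterministic equilibrium & An equilibrium whose cutoffs depend only on the date.\\
Stationary cutoff & A constant cutoff that is an equilibrium when initial records are those it generates; a symmetric steady state.\\
\bottomrule
\end{tabular}
\end{table}

\section{Equilibrium and uniqueness}\label{sec:equilibrium}

Put
\[
r=\frac{\pi}{1-\pi},\qquad k=b-r,\qquad G(c)=1-\pi+\pi F(c).
\]
Thus $k>0$ exactly when $\pi<b/(1+b)$.

\begin{lemma}\label{lem:system}
In every equilibrium, strategic agents defect when old and against stigmatized opponents, and otherwise use cutoffs. Equilibria correspond to sequences $(c_t,a_t)_{t\geq0}$, with $c_t$ a measurable function of $\omega_t$, such that
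\begin{equation}\label{eq:system}
a_t=G(c_t),\qquad c_t\,\E_t a_{t-1}=b\,\E_t a_{t+1}-k\qquad(t\geq0).
\end{equation}
\end{lemma}

The stationary cutoffs are consequently the zeros of
\begin{equation}\label{eq:zeta}
\zeta(c)=c-b+\frac{k}{G(c)},\qquad c\in\mathbb R.
\end{equation}
Since $\zeta$ is continuous and $\zeta(c)-c$ is bounded, they form a nonempty compact set. The map $c\mapsto x=F(c)$ is injective on this set, and for uniform losses it gives the equilibria of \citet{LL}. If $k\leq0$, there is only one stationary cutoff: the equation $(c-b)G(c)=-k$ forces $c\geq b$, where its left side is strictly increasing.

A deterministic equilibrium remains an equilibrium under every information structure. We order such equilibria by their paths $(a_t)_{t\geq0}$, coordinate by coordinate, and use the product topology.

\begin{lemma}\label{lem:paths}
From any initial condition, the deterministic equilibria form a nonempty totally ordered set, homeomorphic to a point or to a compact interval. If $k>0$, the cutoffs of each converge to a stationary cutoff. In that case the least equilibrium converges to the smallest stationary cutoff, and the greatest to the largest.
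\end{lemma}

\begin{theorem}\label{thm:main}
Fix $b>1$, $\pi\in(0,1)$, a continuous loss distribution $F$, and an initial condition.
\begin{enumerate}[label=(\roman*)]
\item If there is one stationary cutoff, the game has exactly one equilibrium under every information structure. This equilibrium is deterministic and is the same for all information structures.
\item If there is more than one stationary cutoff, the game has a continuum of deterministic equilibria.
\end{enumerate}
\end{theorem}

In case (i), two populations with the same initial records behave identically. If those records are the stationary ones, behavior is stationary. Two examples mark the limits of the theorem.

First, the game need not be dominance solvable. Take uniform losses on $[0,1]$, $b=8/5$, $\pi=12/25$, and $a_{-1}=1$. Here $b$ is below the golden ratio. In terms of $x_t=F(c_t)$, the best response at $t\geq1$ is $6252/7825<4/5$ when $(x_{t-1},x_{t+1})=(12/13,4/5)$, and it is $1$ when $(x_{t-1},x_{t+1})=(4/5,1)$. At $t=0$, it rises from $6252/8125$ to $12/13$ as $x_1$ rises from $4/5$ to $1$. Let $X_0=[4/5,12/13]$ and $X_t=[4/5,1]$ for $t\geq1$. By continuity, every point of $X_t$ is a best response to points of the neighboring sets, so all of them survive iterated strict dominance.

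Second, when $k<0$ the unique equilibrium need not converge. Take $b=3/2$, $\pi=2/3$, losses uniform on $[2,3]$, and $a_{-1}=1$. The cutoffs $2,3,2,3,\ldots$ solve \eqref{eq:system}. In the only equilibrium, strategic cohorts alternate forever between full defection and full cooperation with clear opponents.

We next determine which case of Theorem~\ref{thm:main} applies. Say that \emph{uniqueness holds at $b$} if equilibrium is unique for every honest share, initial condition, and information structure. Write $S=1-F$.

\begin{theorem}\label{thm:threshold}
Let $F$ be a continuous loss distribution.
\begin{enumerate}[label=(\roman*)]
\item There is $b^*(F)\in[1,\infty)$ such that uniqueness holds for $1<b<b^*(F)$ and fails for $b>b^*(F)$.
\item Suppose $F$ has a density $f$. For $c>0$ with $f(c)>0$, let $\mu(c)$ be the larger root of
\begin{equation}\label{eq:Q}
Q_c(M)=(cf+S)M^2-(cf+f+S+S^2)M+S^2,
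\end{equation}
where $f$ and $S$ are evaluated at $c$. Then
\[
b^*(F)=\max\left\{1,\ \essinf_{c>0:\,f(c)>0}\left[c+\frac{\mu(c)-S(c)}{f(c)}\right]\right\}.
\]
\item Suppose $F$ is concave on $[0,\infty)$, and let $\kappa=F'(0+)\in(0,\infty]$. Uniqueness holds at $b$ if and only if $\kappa\,b(b-1)\leq1$. Hence
\[
b^*(F)=\frac{1+\sqrt{1+4/\kappa}}{2}.
\]
\end{enumerate}
\end{theorem}

The product $\kappa\,b(b-1)$ is the right slope of the stationary best response at zero when $\pi=1-1/b$, the largest honest share compatible with stationary strategic defection. It measures whether a little expected cooperation more than reproduces itself. The golden ratio $\varphi=(1+\sqrt5)/2$ is the threshold for every concave $F$ with $\kappa=1$, including the exponential distribution with mean one.

For uniform losses, the boundary implicit in the root formula of \citet{LL} can be written out. By Theorem~\ref{thm:main}, it applies to all equilibria.

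\begin{proposition}\label{prop:uniform}
Let losses be uniform on $[0,1]$. Define $\bar b(\pi)=\infty$ for $\pi\geq1/2$, and
\[
\bar b(\pi)=1+\frac1\pi-2\sqrt{\frac{1-2\pi}{\pi(1-\pi)}}\qquad\text{for }\pi<\frac12.
\]
For every initial condition and information structure, there is a continuum of deterministic equilibria if $\pi>2-\varphi$ and $1/(1-\pi)\leq b\leq\bar b(\pi)$. Otherwise equilibrium is unique.
\end{proposition}

\section{Long-run cooperation and stability}\label{sec:comparative}

Suppose $k>0$, as multiplicity requires. The best response to a stationary conjecture $c$ is $c-\zeta(c)=b-k/G(c)$, which is nondecreasing. Call a stationary cutoff $c^*$ \emph{stable} if $(c-c^*)\zeta(c)>0$ for all $c\neq c^*$ near $c^*$. This is local asymptotic stability under iterated best responses.

\begin{proposition}\label{prop:stable}
Let $k>0$. From a given initial condition, at most one deterministic equilibrium converges to any given stable cutoff.
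\end{proposition}

Call the game \emph{bistable} if $\zeta$ has exactly three zeros and changes sign at each. The outer two are stable, and the middle one, $c_I$, is the \emph{tipping cutoff}. The region of \citet{LL} with uniform losses, $b>2$, and $1/2<\pi<1-1/b$ is bistable. There $G\zeta$ is increasing and affine on each side of $[0,1]$, quadratic on $[0,1]$, positive at $0$, and negative at $1$.

We use their two measures of cooperation. A young agent cooperates with a clear opponent with probability $q_t=\pi+(1-\pi)F(c_t)$, and she cooperates unconditionally with probability $R_t=[\pi+(1-\pi)a_{t-1}]q_t$. Let $q_I$ and $R_I$ be the stationary values at $c_I$.

\begin{proposition}\label{prop:tipping}
Let $F$ be a continuous loss distribution.
\begin{enumerate}[label=(\roman*)]
\item In a bistable game, from any initial condition, every deterministic equilibrium other than the least and the greatest satisfies $(c_t,q_t,R_t)\to(c_I,q_I,R_I)$.
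\item On any interval of honest shares throughout which the game is bistable, $c_I$, $q_I$, and $R_I$ are strictly decreasing in $\pi$.
\end{enumerate}
\end{proposition}

Part (ii) extends the comparative static in Proposition 5.1 of \citet{LL} beyond uniform losses. Part (i) adds to its significance. Best-response iteration derives current conduct from expected future conduct, and so runs against calendar time. Along an equilibrium path, future conduct must instead justify current conduct, and the tipping cutoff attracts. The proposition describes the set of deterministic equilibria; it does not select among them.

\section{Record clearing and discounting}\label{sec:clearing}

\citet{LL} also let a stigma be erased with probability $\rho$ and let old-age payoffs be discounted by $\delta$. The two changes can be made together.

\begin{proposition}\label{prop:clearing}
Let $\rho\in[0,1)$, $\delta\in(0,1]$, and $a_{-1}\in[1-(1-\rho)\pi,1]$. Lemma~\ref{lem:paths}, Theorem~\ref{thm:main}, and Proposition~\ref{prop:stable} remain true when $b$, $k$, and $G$ in \eqref{eq:system}--\eqref{eq:zeta} are replaced by
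\[
\hat b=\delta b,\qquad
\hat k=\delta b+r[b-1-\delta(1-\rho)b],\qquad
\hat G=1-(1-\rho)\pi S,
\]
and the condition $k>0$ is replaced by $\hat k>0$.
\end{proposition}

These policies can change the number of stationary cutoffs. Counting those cutoffs still decides whether equilibrium is unique.

\section{Conclusion}\label{sec:conclusion}

With atomless losses and given initial records, one scalar equation decides uniqueness in the stigma game. If it has one solution, neither calendar time nor type-independent signals can support a second equilibrium. If it has several, the steady states give an incomplete picture: there is a continuum of deterministic paths, and in the bistable case all but two approach the tipping point.

Two questions remain outside the analysis. We have not allowed signals to be correlated with private losses, and in the region of multiplicity we have classified only the deterministic equilibria.

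\appendix

\section{Proofs}

Throughout, $I=[1-\pi,1]$. Every solution of \eqref{eq:system} has $a_t\in I$ and $|c_t|\leq(b+|k|)/(1-\pi)$. The expectations below are therefore finite and bounded uniformly in $t$.

\subsection{Proof of Lemma~\ref{lem:system}}

\begin{proof}
Losses are positive almost surely, so strategic old agents defect. A strategic young agent facing a stigmatized opponent expects $D$ and stays clear whatever she does, so she defects too. Honest agents stay clear by induction: an honest entrant defects only against a stigmatized opponent, who is strategic and also defects. Honest old agents cooperate because entrants are clear.

Let $x_t$ be the probability, given $\omega_t$, that strategic agent $t$ cooperates with a clear opponent. Condition on the whole signal sequence, which does not affect the law of types. Strategic agent $t$ acquires stigma exactly when her opponent is honest and she defects. She is therefore clear with probability $a_t=1-\pi(1-x_t)$. Her opponent is honest with probability $\pi$, and is clear and strategic with probability $(1-\pi)a_{t-1}$.

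A clear record is worth $bq_{t+1}$, where $q_{t+1}=\pi+(1-\pi)x_{t+1}$, and a stigma is worth zero. The gain from $C$ over $D$ is thus $1-b+bq_{t+1}$ against an honest opponent and $-\ell$ against a strategic one. By Bayes' rule, the expected gain given $\omega_t$ and a clear opponent is a positive multiple of
\[
r(1-b+b\,\E_tq_{t+1})-\ell\,\E_ta_{t-1}
=b\,\E_ta_{t+1}-k-\ell\,\E_ta_{t-1},
\]
where we used $r(1-q_{t+1})=1-a_{t+1}$. This expression is strictly decreasing in $\ell$. Let $c_t$ be its zero. Since $F$ is continuous, optimality gives $x_t=F(c_t)$, and \eqref{eq:system} follows. Conversely, the same calculation shows that the cutoff strategies defined by a solution of \eqref{eq:system} are best responses.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:paths}}

\begin{proof}
\emph{Order.} Let two deterministic sequences satisfy \eqref{eq:system} at date $t$. Then
\begin{equation}\label{eq:order}
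a'_{t-1}\geq a_{t-1}\ \text{ and }\ a'_t>a_t
\quad\Longrightarrow\quad a'_{t+1}>a_{t+1}.
\end{equation}
Indeed, $a'_t>a_t$ implies $c'_t>\max\{c_t,0\}$, and
\[
b(a'_{t+1}-a_{t+1})=c'_t(a'_{t-1}-a_{t-1})+(c'_t-c_t)a_{t-1}.
\]
Two equilibria with the same initial condition are therefore strictly ordered from their first disagreement onward.

\emph{Existence and connectedness.} Fix $n\geq0$ and $\tau\in I$. Set $a_t=\tau$ for $t>n$, and require
\[
a_t=G\bigl((ba_{t+1}-k)/a_{t-1}\bigr)\qquad(0\leq t\leq n).
\]
Brouwer's theorem gives a solution $a^n(\tau)$. By \eqref{eq:order}, it is unique and nondecreasing in $\tau$. Its graph is closed, so it is continuous in $\tau$. Every limit point of such solutions as $n\to\infty$ is an equilibrium.

Choose a subsequence along which $a^n(1-\pi)\to a^-$ and $a^n(1)\to a^+$. Any deterministic equilibrium $a$ agrees with $a^n(a_{n+1})$ through date $n$, so $a^-\leq a\leq a^+$. Let $\Lambda(a)=\sum_{t\geq0}2^{-t}a_t$. If $\Lambda(a^-)<\lambda<\Lambda(a^+)$, then for large $n$ in the subsequence some $\tau_n$ satisfies $\Lambda(a^n(\tau_n))=\lambda$. A limit point is an equilibrium with $\Lambda=\lambda$. The equilibrium set is compact and totally ordered, so $\Lambda$ maps it homeomorphically onto $[\Lambda(a^-),\Lambda(a^+)]$.

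\emph{Convergence.} Let $k>0$ and $\Delta_t=a_{t+2}-a_t$. Apply \eqref{eq:order} to the path and its shift by two dates. If $\Delta_t\neq0$ and $\Delta_{t-1}\Delta_t\geq0$ for some $t\geq0$, the sign of $\Delta$ is constant from $t$ onward. Otherwise $\Delta$ either vanishes eventually or alternates in sign forever. In each case the even and odd terms of $(a_t)$ are eventually monotone. Their limits are exchanged by the nondecreasing map $a\mapsto G(b-k/a)$, so they have a common value $\alpha$. Hence $c_t\to b-k/\alpha$, a stationary cutoff.

Let $c^*$ be the largest stationary cutoff and $a^*=G(c^*)$. If $a^n_{t-1}(1)$ and $a^n_t(1)$ were both below $a^*$ for some $0\leq t\leq n$, comparison with the constant path would give $1=a^n_{n+1}(1)<a^*$, which is impossible. Thus $\max\{a^+_{t-1},a^+_t\}\geq a^*$ for all $t$. The limiting cutoff of $a^+$ is then at least $b-k/a^*=c^*$, and so equals $c^*$. The argument for $a^-$ is symmetric.
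\end{proof}

\subsection{Four auxiliary lemmas}

\begin{lemma}\label{lem:cov}
Let $(c_t,a_t)$ be an equilibrium under any information structure. Let $(\bar c_t,\bar a_t)$ be a deterministic equilibrium, possibly from another initial condition. Put
\[
e_t=a_t-\bar a_t,\qquad
\Gamma_t=\E[e_te_{t+1}],\qquad
D_t=\E[a_{t-1}(c_t-\bar c_t)e_t].
\]
Then, for $t\geq0$,
\begin{equation}\label{eq:cov}
b\Gamma_t=\bar c_t\Gamma_{t-1}+D_t,\qquad D_t\geq0.
\end{equation}
If $D_t=0$, then $e_t=0$ almost surely. If $D_t\to0$, then $e_t\to0$ in probability.
\end{lemma}

\begin{proof}
Subtracting the two versions of \eqref{eq:system} gives
\[
b\,\E_te_{t+1}=\bar c_t\,\E_te_{t-1}+(c_t-\bar c_t)\,\E_ta_{t-1}.
\]
Multiply by $e_t$ and take expectations. Since $e_t$ and $c_t$ are functions of $\omega_t$, this gives the identity. The function $G$ is nondecreasing and uniformly continuous. Hence $(c_t-\bar c_t)e_t\geq0$, and for each $\varepsilon>0$ there is $\eta>0$, independent of $t$, such that $|e_t|\geq\varepsilon$ implies $|c_t-\bar c_t|\geq\eta$. It follows that $D_t\geq(1-\pi)\varepsilon\eta\Pr(|e_t|\geq\varepsilon)$, which proves the remaining claims.
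\end{proof}

For the next three lemmas, suppose $k>0$ and fix a stationary cutoff $c^*$. Set
\[
a^*=G(c^*),\qquad \theta=\frac{c^*}{b},\qquad
\sigma=1-\theta=\frac{k}{ba^*}>0,\qquad \psi(u)=u-1-\log u.
\]
The function $\psi$ is nonnegative and vanishes only at $1$. Given an equilibrium, put $u_t=a_t/a^*$ and $y_t=u_t-1$, and define
\begin{align*}
C_t&=\E[y_ty_{t+1}], & \Psi_t&=\E\psi(u_t), & H_t&=\sigma\Psi_t-C_t,\\
W_t&=\E[y_t^2u_{t-1}/u_t], & J_t&=\E\psi(u_{t-1}/u_t), & P_t&=\E[u_{t-1}\zeta(c_t)y_t]/b.
\end{align*}
The Lyapunov function is $H_t$.

\begin{lemma}\label{lem:lyap}
For $t\geq0$,
\begin{align}
C_t&=\theta C_{t-1}+\sigma W_t+P_t,\label{eq:C}\\
H_{t-1}-H_t&=\sigma J_t+P_t.\label{eq:H}
\end{align}
\end{lemma}

\begin{proof}
Since $\zeta(c^*)=0$,
\begin{equation}\label{eq:split}
c_t-c^*=\zeta(c_t)+b\sigma y_t/u_t.
\end{equation}
Apply \eqref{eq:cov} with the constant equilibrium $(c^*,a^*)$, divide by $b(a^*)^2$, and substitute \eqref{eq:split}. This gives \eqref{eq:C}. Next, for $u,v>0$,
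\[
\frac{u(v-1)^2}{v}-(u-1)(v-1)=v-u+\frac uv-1=\psi(v)-\psi(u)+\psi(u/v).
\]
Thus $W_t-C_{t-1}=\Psi_t-\Psi_{t-1}+J_t$. Writing \eqref{eq:C} as $C_t-C_{t-1}=\sigma(W_t-C_{t-1})+P_t$ now gives \eqref{eq:H}.
\end{proof}

\begin{lemma}\label{lem:decay}
Suppose $c^*>0$, so that $\theta,\sigma\in(0,1)$. Suppose that $a_t\to a^*$ in probability and that, for all large $t$, $P_t\geq0$ and $a_t\geq k/b$ almost surely. Then
\begin{equation}\label{eq:decay}
\E(a_t-a^*)^2=o(\theta^t).
\end{equation}
\end{lemma}

\begin{proof}
Choose $t_0$ such that $P_t\geq0$ and $a_t\geq k/b$ for $t\geq t_0$. The latter inequality says that $u_t\geq\sigma$. Bounded convergence gives $C_t\to0$ and $H_t\to0$. By \eqref{eq:H}, $H_t$ is nonincreasing, and hence nonnegative, for $t\geq t_0$.

\emph{Step 1: an elementary inequality.} We claim that, for $u\geq\sigma$ and $v>0$,
\begin{equation}\label{eq:elementary}
\sqrt{\sigma\psi(u)}\leq\sqrt{\sigma\psi(u/v)}+\sqrt{\frac{u(v-1)^2}{2v}}.
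\end{equation}
Let $p(\xi)=\sqrt{\psi(e^\xi)}$. It decreases for $\xi<0$ and increases for $\xi>0$. Integrating $\psi'(z)=(z-1)/z$ gives $\psi(z)\geq(z-1)^2/(2\max\{1,z\})$. Therefore
\[
|p'(\xi)|\leq\sqrt{\max\{1,e^\xi\}/2}\qquad(\xi\neq0).
\]
On the closed interval between $0$ and $\log u$, this bound is at most $\sqrt{u/(2\sigma)}$, because $\sigma\leq\min\{1,u\}$. Let $\xi$ be the point of that interval nearest to $\log(u/v)$. Then $p(\xi)\leq p(\log(u/v))$ and $|\log u-\xi|\leq|\log v|$, so
\[
p(\log u)\leq p(\log(u/v))+\sqrt{u/(2\sigma)}\,|\log v|.
\]
Since $|\log v|\leq2|\sinh(\tfrac12\log v)|=|v-1|/\sqrt v$, this proves \eqref{eq:elementary}.

Take $(u,v)=(u_{t-1},u_t)$ and apply the triangle inequality in $L^2$. For $t>t_0$,
\begin{equation}\label{eq:mink}
\sqrt{H_{t-1}+C_{t-1}}\leq\sqrt{\sigma J_t}+\sqrt{W_t/2}.
\end{equation}
For the same dates, Lemma~\ref{lem:lyap} gives
\begin{equation}\label{eq:bounds}
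\sigma J_t\leq H_{t-1}-H_t,\qquad \sigma W_t\leq C_t-\theta C_{t-1}.
\end{equation}

\emph{Step 2: $C_t\leq0$ for every $t\geq t_0$.} Suppose $C_s>0$ for some $s\geq t_0$. By \eqref{eq:bounds}, $C_t>0$ for all $t\geq s$. Let $t>s$, and suppose first that $H_{t-1}>0$. The Cauchy--Schwarz inequality applied to \eqref{eq:mink} gives
\[
H_{t-1}+C_{t-1}\leq
\left(\sigma H_{t-1}+\frac{C_{t-1}}2\right)
\left(\frac{J_t}{H_{t-1}}+\frac{W_t}{C_{t-1}}\right).
\]
The last factor is therefore at least $\gamma=1/\max\{\sigma,1/2\}>1$. Multiply it by $\sigma$ and use \eqref{eq:bounds}:
\[
\sigma\gamma\leq1-\frac{H_t}{H_{t-1}}+\frac{C_t}{C_{t-1}}-\theta.
\]
Put $\varepsilon=\sigma(\gamma-1)>0$. Since $H_t\leq H_{t-1}$,
\[
\frac{C_t}{C_{t-1}}\geq\frac{H_t}{H_{t-1}}+\varepsilon
\geq(1+\varepsilon)\frac{H_t}{H_{t-1}},
\qquad\text{and so}\qquad
\frac{H_t}{C_t}\leq\frac1{1+\varepsilon}\,\frac{H_{t-1}}{C_{t-1}}.
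\]
The last inequality also holds if $H_{t-1}=0$, since then $H_t=0$. Thus $H_t/C_t\to0$.

Now \eqref{eq:mink} and $\sigma J_t\leq H_{t-1}$ imply
\[
1\leq\sqrt{H_{t-1}/C_{t-1}}+\sqrt{W_t/(2C_{t-1})}.
\]
Hence $W_t\geq C_{t-1}$ for large $t$. By \eqref{eq:bounds}, $C_t\geq(\theta+\sigma)C_{t-1}=C_{t-1}>0$ for large $t$. This contradicts $C_t\to0$.

\emph{Step 3: the rate.} Divide the second inequality in \eqref{eq:bounds} by $\theta^t$ and sum. By Step 2,
\[
\sigma\sum_{t=t_0+1}^n\theta^{-t}W_t
\leq\theta^{-n}C_n-\theta^{-t_0}C_{t_0}
\leq-\theta^{-t_0}C_{t_0}.
\]
The series converges, so its terms tend to zero. Since $W_t\geq(1-\pi)\E y_t^2$, \eqref{eq:decay} follows.
\end{proof}

\begin{lemma}\label{lem:separate}
Suppose $c^*>0$, and let both equilibria in Lemma~\ref{lem:cov} satisfy \eqref{eq:decay}. There is no date $s$ such that $\Gamma_s>0$ and $\bar c_t>0$ for all $t>s$.
\end{lemma}

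\begin{proof}
We have $\E e_t^2=o(\theta^t)$, so $\Gamma_t=o(\theta^t)$ by Cauchy--Schwarz. Also $\bar c_t=(b\bar a_{t+1}-k)/\bar a_{t-1}=c^*+O(\theta^{t/2})$. If such an $s$ existed, \eqref{eq:cov} would give
\[
\Gamma_t\geq\Gamma_s\,\theta^{t-s}\prod_{j=s+1}^t\frac{\bar c_j}{c^*}.
\]
The factors are positive and their distances from one are summable, so the product has a positive limit. This contradicts $\Gamma_t=o(\theta^t)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
If there are several stationary cutoffs, then $k>0$. The least and greatest equilibria in Lemma~\ref{lem:paths} have different limits, so the interval of equilibria is nondegenerate. This proves (ii).

For (i), let $c^*$ be the only stationary cutoff. Fix a deterministic equilibrium $(\bar c_t,\bar a_t)$ from the given initial condition. Let $(c_t,a_t)$ be any equilibrium from that initial condition, under any information structure. In the notation of Lemma~\ref{lem:cov}, $e_{-1}=0$ and $\Gamma_{-1}=0$. It suffices to show that $a_t=\bar a_t$ almost surely for all $t$, since \eqref{eq:system} then gives $c_t=\bar c_t$.

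\emph{Case 1: $k\leq0$.} Put $Z_t=\Gamma_t/(\bar a_t\bar a_{t+1})$. Equations \eqref{eq:cov} and \eqref{eq:system} give
\[
Z_t=\left(1-\frac{k}{b\bar a_{t+1}}\right)Z_{t-1}+\frac{D_t}{b\bar a_t\bar a_{t+1}}.
\]
Since $Z_{-1}=0$, induction gives $Z_t\geq Z_{t-1}+D_t/b\geq0$. The sequence $Z_t$ is bounded, so $D_t\to0$. Then $e_t\to0$ in probability and $Z_t\to0$. A nonnegative nondecreasing sequence with limit zero vanishes identically. Thus $D_t=0$, and hence $e_t=0$ almost surely, for every $t$.

In the two remaining cases $k>0$. Because $c^*$ is the only zero of $\zeta$, the sign of $\zeta(c)$ is that of $c-c^*$, and $|\zeta|$ is bounded away from zero outside any neighborhood of $c^*$. Hence $\zeta(c_t)y_t\geq0$. By continuity of $G$, for each $\varepsilon>0$ there is $\eta>0$ with $P_t\geq\eta\Pr(|y_t|\geq\varepsilon)$ for all $t$. Since $H_t$ is bounded, \eqref{eq:H} gives $\sum_tP_t<\infty$. Every equilibrium therefore satisfies
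\begin{equation}\label{eq:converge}
P_t\geq0,\qquad a_t\to a^*\ \text{in probability},\qquad H_t\downarrow0.
\end{equation}

\emph{Case 2: $0<k<b(1-\pi)$.} Here $a_t\geq1-\pi>k/b$, so all cutoffs in all equilibria are positive, including $c^*$. By \eqref{eq:converge} and Lemma~\ref{lem:decay}, both equilibria satisfy \eqref{eq:decay}. If $s$ were the first date with $D_s>0$, then \eqref{eq:cov} would give $\Gamma_s=D_s/b>0$, contrary to Lemma~\ref{lem:separate}. So $D_t=0$, and hence $e_t=0$ almost surely, for every $t$.

\emph{Case 3: $k\geq b(1-\pi)$.} Now $c^*=b-k/(1-\pi)\leq0$ and $a^*=1-\pi$. Thus $u_{-1}\geq1$ and $y_0\geq0$. Moreover $c_0y_0\geq0$, since $y_0>0$ requires $c_0>0$. At date zero, \eqref{eq:system} reads $b\,\E_0y_1=c_0u_{-1}-c^*$. Multiply by $y_0$, take expectations, and use \eqref{eq:split}:
\[
bC_0\geq\E[(c_0-c^*)y_0]\geq b\sigma\E[y_0^2/u_0]
=b\sigma\bigl(\Psi_0+\E\psi(1/u_0)\bigr).
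\]
Together with \eqref{eq:converge}, this gives $0\leq H_0\leq-\sigma\E\psi(1/u_0)$. Hence $u_0=1$ almost surely and $H_t=0$ for all $t\geq0$. By \eqref{eq:H}, $J_t=0$ for $t\geq1$, so $u_t=u_{t-1}$ almost surely. Every equilibrium, including $\bar a$, therefore has $a_t=1-\pi$ for all $t\geq0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to count the zeros in $c$ of
\[
\Phi(c,\pi)=G(c)\zeta(c)=c+\pi(b-c)S(c)-\frac{\pi}{1-\pi}.
\]
For $c\leq0$, $\Phi=(1-\pi)c+\pi b-r$. There is thus one nonpositive zero if $\pi\leq1-1/b$, and none otherwise.

For $c>0$, the function $\Phi(c,\cdot)$ is strictly concave, positive at $0$, and tends to $-\infty$ at $1$. It has a unique zero $\Pi(c)\in(0,1)$, at which $\partial_\pi\Phi<0$, and
\begin{equation}\label{eq:sign}
\Phi(c,\pi)\ \text{has the sign of}\ \Pi(c)-\pi.
\end{equation}
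Since $\Phi(0,\pi)$ has the sign of $1-1/b-\pi$, continuity gives $\Pi(0+)=1-1/b$.

If $\Pi$ is strictly increasing, each $\pi$ therefore has exactly one stationary cutoff. Suppose instead that $\Pi(c_1)\geq\Pi(c_2)$ for some $0<c_1<c_2$. At $\pi=\Pi(c_1)$, the point $c_1$ is a zero. There is another in $[c_2,\infty)$, because $\Phi(c_2,\pi)\leq0$ and $\Phi\to\infty$ as $c\to\infty$. Hence uniqueness holds at $b$ if and only if $\Pi$ is strictly increasing on $(0,\infty)$.

(i) For $0<c_1<c_2$, the inequality $\Pi(c_1)\geq\Pi(c_2)$ is equivalent to $\Phi(c_2,\Pi(c_1))\leq\Phi(c_1,\Pi(c_1))$, that is, to
\[
\Pi(c_1)\bigl[b(S(c_1)-S(c_2))+c_2S(c_2)-c_1S(c_1)\bigr]\geq c_2-c_1.
\]
The first factor is positive, and it is nondecreasing in $b$ because $\Phi$ is. The bracket is also nondecreasing in $b$. If the inequality holds at some $b$, it thus holds at every larger $b$. It holds for large $b$ whenever $S(c_1)>S(c_2)$, and such a pair exists. This proves (i).

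(ii) By the implicit function theorem, $\Pi(c)$ is a continuously differentiable function of $(c,S(c))$. It is therefore locally absolutely continuous. Almost everywhere, $\Pi'(c)$ has the sign of
\[
\partial_c\Phi=1-\Pi(c)M,\qquad M=S+(b-c)f.
\]
This is positive if $M\leq1$, and in particular where $f=0$. If $M>1$, then by \eqref{eq:sign} its sign is that of $-\Phi(c,1/M)$. Substituting $(b-c)f=M-S$ gives
\[
fM(M-1)\,\Phi(c,1/M)=Q_c(M).
\]
Where $f>0$, the quadratic $Q_c$ has a positive leading coefficient and $Q_c(1)=-f<0$, so $\mu(c)$ is its only root above one. Almost everywhere on $\{f>0\}$, the sign of $\Pi'$ is consequently that of
\[
\mu-M=f\left[c+\frac{\mu-S}{f}-b\right].
\]
If $b$ is below the essential infimum in the statement, $\Pi'>0$ almost everywhere. If $b$ is above it, $\Pi'<0$ on a set of positive measure. This proves (ii).

(iii) First let $\pi>1-1/b$. If $k\leq0$, the stationary cutoff is unique. If $k>0$, then $\zeta$ is convex on $[0,\infty)$, because $G$ is positive and concave there. It is negative on $(-\infty,0]$, so again it has one zero.

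Uniqueness therefore holds at $b$ exactly when no $\pi\leq1-1/b$ admits a positive zero. By \eqref{eq:sign}, this means that
\[
b\,\Phi(c,1-1/b)=c-(b-1)(b-c)F(c)>0\qquad\text{for all }c>0.
\]
If $\kappa b(b-1)>1$, the inequality fails for small $c$. If $\kappa b(b-1)\leq1$, it holds for $0<c<b$ because $F(c)\leq\kappa c$, and it is immediate for $c\geq b$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:uniform}}

\begin{proof}
The uniform distribution function is concave on $[0,\infty)$. By the preceding proof, there are several stationary cutoffs exactly when $b\geq1/(1-\pi)$ and $\Phi(c,\pi)\leq0$ for some $c>0$. For $c\geq1$, $\Phi=c-r$, so the second condition holds whenever $\pi\geq1/2$.

Let $\pi<1/2$, so that $r<1$. Then $c$ must equal $1-z$ for some $z\in(0,1)$, and $\Phi(c,\pi)\leq0$ becomes
\[
b\pi\leq1+\pi-\frac{1-r}{z}-\pi z.
\]
The right side increases strictly up to $z_0=\sqrt{(1-r)/\pi}$, where it equals $\pi\bar b(\pi)$, and then decreases. We have $z_0<1$ exactly when $\pi^2-3\pi+1<0$, or $\pi>2-\varphi$. In that case the inequality has a solution if and only if $b\leq\bar b(\pi)$. If $\pi\leq2-\varphi$, the right side is less than $r$ on $(0,1)$, whereas $b\geq1/(1-\pi)$ gives $b\pi\geq r$. Theorem~\ref{thm:main} completes the proof.
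\end{proof}

\subsection{Proof of Proposition~\ref{prop:stable}}

\begin{proof}
Suppose two distinct deterministic equilibria converge to a stable cutoff $c^*$. By \eqref{eq:order}, we can label them so that $\bar a_t>a_t$ for all $t\geq s$. Then $\Gamma_s>0$ and $\bar c_t>0$ for $t\geq s$. In particular, $c^*\geq0$.

If $c^*>0$, then $a^*>k/b$, and stability gives $P_t\geq0$ for large $t$ along both paths. Lemma~\ref{lem:decay} applies to both, and Lemma~\ref{lem:separate} gives a contradiction.

If $c^*=0$, then $a^*=1-\pi=k/b<\bar a_t$ for $t\geq s$. Stability gives $\bar c_t>b-k/\bar a_t$ for large $t$. With $w_t=k/(b\bar a_t)\in(0,1)$, equation \eqref{eq:system} yields
\[
\bar a_{t+1}>w_t\bar a_t+(1-w_t)\bar a_{t-1}.
\]
Thus $\min\{\bar a_{t-1},\bar a_t\}$ is eventually nondecreasing and exceeds $a^*$. This contradicts $\bar a_t\to a^*$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:tipping}}

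\begin{proof}
(i) Bistability implies $k>0$. By Lemma~\ref{lem:paths}, every deterministic equilibrium converges, and the least and greatest converge to the two outer cutoffs. By Proposition~\ref{prop:stable}, no other one does. All others converge to $c_I$, and $q_t$ and $R_t$ converge by continuity.

(ii) Fix $\pi$ in the interval. We have $c_I>0$, since at most one stationary cutoff is nonpositive. Choose $c'<c_I<c''$ with $\Phi(c',\pi)>0>\Phi(c'',\pi)$. These inequalities persist for $\pi'$ near $\pi$. If $\pi'>\pi$, then $\Phi(c_I,\pi')<0$ by \eqref{eq:sign}. The three zeros at $\pi'$ then lie in $(-\infty,c')$, $(c',c_I)$, and $(c_I,\infty)$, so the middle one is below $c_I$. If $\pi'<\pi$, the middle one likewise lies in $(c_I,c'')$. The tipping cutoff is thus strictly decreasing at every point of the interval, and hence on the interval.

The stationary clear probability $a_I=1-\pi S(c_I)$ is then nonincreasing in $\pi$. The stationary equation can be written as
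\[
1-b(1-q_I)=c_Ia_I/r.
\]
Its right side is strictly decreasing in $\pi$, so $q_I$ is too. Finally, $R_I=[1-\pi(1-q_I)]q_I$ is a product of positive decreasing factors.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:clearing}}

\begin{proof}
Repeat the proof of Lemma~\ref{lem:system}. The clear probability is now $a_t=1-(1-\rho)\pi(1-x_t)$. The gain from cooperation is $1-b+\delta(1-\rho)bq_{t+1}$ against an honest opponent and $-\ell$ against a strategic one. Since $r(1-\rho)(1-q_{t+1})=1-a_{t+1}$, the equilibrium conditions become
\[
a_t=\hat G(c_t),\qquad c_t\,\E_ta_{t-1}=\hat b\,\E_ta_{t+1}-\hat k.
\]
This is \eqref{eq:system} with parameters $(\hat b,\hat k,(1-\rho)\pi)$. The proofs of the three results use only that system, with $b>0$, $k\in\mathbb R$, and $\pi\in(0,1)$. They use neither $b>1$ nor the relation $k=b-r$, and so apply unchanged.
\end{proof}

\end{document}
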